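# Subgraph Counting under Edge Local Differential Privacy on Bounded-Degree Directed Graphs: Optimal Error for Every Pattern and Every Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In many directed networks a user holds her outgoing edges and cannot see the incoming ones. We determine the optimal mean squared error (MSE) of subgraph counting in this setting, up to constant factors, under pure $\varepsilon$-edge local differential privacy (edge-LDP) and a constant bound on in- and out-degrees. The result covers every fixed weakly connected pattern $H$, every number of rounds $r$, and every $\varepsilon\le1$.

Let $t$ be the number of vertices of $H$ that have an outgoing edge. Let $\gamma$ be the least number of vertices from which these $t$ vertices can all be reached in at most $r-1$ steps. Suppose the $n$ users form public communities of a sufficiently large size $b$, with no edges between communities; $b=n$ is the usual model. Then the optimal MSE is
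$$\Theta\big(\min\{n^2,\ n\,b^{\gamma-1}\varepsilon^{-2t}\}\big).$$
In the usual model with fixed $\varepsilon$, the error is therefore $\Theta(\sqrt n)$ if $\gamma=1$ and $\Theta(n)$ otherwise. Sublinear error needs exactly $k$ rounds for a directed $k$-cycle, and is unattainable in any number of rounds for a pattern with two source components. We extend the formula to all local statistics and to undirected graphs. When only out-degrees are bounded, we characterize the patterns that can be counted with error negligible compared with their largest possible count.

## 1 Introduction

**Background.** Under edge-LDP, users randomize their own adjacency lists, and an untrusted collector estimates graph statistics from their replies. Guo, Zhou, Li and Luo [8] organize such algorithms around the noisy adjacency matrix. At constant degree, their triangle estimators TriOR, TriMTR and TriTR have variances of order $n^3$, $n^2$ and $n$. They observe that these variances follow a regular pattern, and they propose to transfer all of their algorithms to directed graphs.

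This raises two questions. Which of these powers of $n$ are forced by privacy? And what can be counted when each edge is known only to the user it leaves, as with address books?

**Existing Solutions and Their Limitations.** The directed versions of TriOR and TriMTR need only a user's own row of the adjacency matrix. At constant degree, however, their error is at least the order of the largest possible count. The directed versions of TriTR and of the quadrangle algorithm QuaTR also read the user's column, that is, her incoming edges [8, Algorithms 13 and 15].

For undirected graphs of degree at most $d$, Chen and Peng [4] count every connected $h$-vertex pattern with error $\tilde O(\sqrt n\,d^{h-2})$ at fixed $\varepsilon$, which is optimal up to logarithms. Their algorithm chooses which endpoint reads each edge, and that choice is unavailable here. Their upper and lower bounds also differ in the power of $\varepsilon$.

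**Our Intuition.** A user can look up the earlier replies of her out-neighbors. She cannot do so for her in-neighbors, because she does not know who they are. Information about a copy of $H$ thus moves backwards along edges, one step per round. After $r$ rounds it is gathered at no fewer than $\gamma$ users. The collector does not know which users belong to the same copy and must sum over all $\gamma$-tuples, at a variance of order $n^\gamma$. We prove that this accounting is correct for arbitrary protocols.

Section 4 defines $\gamma$. Section 5 gives the algorithm and Section 6 the lower bound. Section 7 derives consequences, and Appendix A contains the proofs.

**Our Contribution.** All results concern pure edge-LDP and fixed patterns.

- **The optimal error.** For constant degrees and $\varepsilon\le1$, we determine the optimal MSE jointly in $n$, $b$, $r$ and $\varepsilon$, with no logarithmic loss (Theorem 4). For one pattern, it is attained with one uploaded bit per user.
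- **The powers of $n$.** In the same regime with $b=n$, the least variance of an unbiased estimator is $\Theta(n^\gamma\varepsilon^{-2t})$ (Theorem 5). The budget needed for error $o(n)$ is of order $n^{-1/(2t)}$, $1$ or $\log n$, according as $\gamma$ is $1$, $2$ or larger (Theorem 6).
- **Undirected graphs.** At constant degree, an undirected pattern costs as much as its cheapest orientation (Theorem 7).
- **Unbounded in-degrees.** For constant out-degree and fixed $\varepsilon$, we give a necessary and sufficient condition for error negligible compared with the largest possible count (Theorem 8).

## 2 Related Work

**Non-private Subgraph Counting.** Source components also govern property testing when only outgoing edges can be queried. With $s$ source components, testing $H$-freeness takes $\Theta(n^{1-1/s})$ queries, by Hellweg and Sohler [9] and Peng and Wang [15]. Our hard instances use an even-versus-odd construction similar to that of [15]. The analysis is different, since in our model every user may reply about her whole list. Our algorithm uses color coding [2] and random signs that test equality in expectation, as in streaming algorithms [1, 14].

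**Private Subgraph Counting.** Imola, Murakami and Chaudhuri gave one- and two-round triangle algorithms and studied their download cost [12, 13]. Eden et al. [6] proved lower bounds for triangles, and Suppakitpaisarn et al. [17] treated larger undirected patterns. Hu, Wang and Dong [11] count trees by passing noisy partial counts between randomly marked users. Chen and Peng [4] combine such messages along a spanning tree with random signs on the other edges. Wei et al. [18] give algorithms for the two directed triangles.

Our algorithm adapts the constructions of [4, 11] to a forest, with the one-bit randomizer of [5]. The main new ingredient is the matching lower bound, which depends on both the number of rounds and the directions of the edges.

## 3 Preliminaries

### 3.1 Notations

The input $G$ is a loopless directed graph on $[n]$ with adjacency matrix $(a_{uv})$. User $u$ holds only the row $\mathbf a_u$, which we identify with her set of out-neighbors.

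Fix a public partition of $[n]$ into $m=n/b$ communities of size $b$. Let $\mathcal G_{n,b}$ be the set of graphs with in- and out-degrees at most $d$ and no edges between communities. The case $b=n$ gives no side information. Smaller $b$ describes, for example, a survey of many schools.

A *pattern* $H$ is a weakly connected loopless directed graph with $h$ vertices and $\ell\ge1$ edges. A vertex is a *tail* if it has an outgoing edge, and a *sink* otherwise. Let $T$ be the set of tails and $t=t(H)=|T|$. A *source component* is a strongly connected component that no edge enters from outside, and $s$ is the number of such components.

Let $f_H(G)$ be the number of copies of $H$ in $G$, not necessarily induced. Patterns are assumed to satisfy the degree bound. Hidden constants depend only on $d$ and the statistic being estimated, unless $\varepsilon$ is declared fixed.

### 3.2 Local Differential Privacy on Graphs

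The collector draws randomness $\omega$. In each round it sends every user a message determined by $\omega$ and all earlier replies. The users then reply simultaneously. They may keep private state and reply in many rounds.

Let $\pi^j$ consist of $\omega$ and the replies through round $j$. Its law on input $G$ is
$$P_G(\pi^j)=\Pr[\omega]\prod_u q_u(\pi^j,\mathbf a_u). \tag{1}$$
Here $q_u(\pi^j,\mathbf a)$ is the probability that user $u$, holding $\mathbf a$ and receiving the messages dictated by $\pi^j$, gives the replies recorded in $\pi^j$. For continuous messages, read densities and integrals.

**Definition 1** ($\varepsilon$-edge LDP [16]). *A protocol provides $\varepsilon$-edge LDP if $q_u(\pi^j,\mathbf a)\le e^\varepsilon q_u(\pi^j,\mathbf a')$ for all $u$, $j$ and $\pi^j$, and all lists $\mathbf a,\mathbf a'$ that differ in one bit.*

This includes every protocol obtained by sequential composition with total budget $\varepsilon$. We write $r=\infty$ when any finite number of rounds is allowed.

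### 3.3 Utility Metrics

The *optimal MSE* is the infimum, over $r$-round $\varepsilon$-edge LDP protocols, of the largest MSE on $\mathcal G_{n,b}$. The *optimal unbiased variance* is the same infimum over protocols that are unbiased on $\mathcal G_{n,b}$. Neither restricts communication or running time.

## 4 Root Number

### 4.1 Definition and Properties

**Definition 2** (Root number). *$\gamma_r(H)$ is the least size of a set $R\subseteq V(H)$ such that every tail is reachable from $R$ by a directed path of length at most $r-1$.*

A smallest such set consists of tails. We have $\gamma_1=t$. For $r\ge h$ we have $\gamma_r=s$, since one vertex from each source component is necessary and sufficient.

Table 1: Root Numbers of Common Patterns.

| Pattern | $t$ | $\gamma_2$ | $\gamma_\infty$ | Least $r$ with $\gamma_r=1$ |
|---|---|---|---|---|
| Out-star | 1 | 1 | 1 | 1 |
| In-star with $k\ge2$ leaves | $k$ | $k$ | $k$ | none |
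| Transitive triangle | 2 | 1 | 1 | 2 |
| Directed $k$-cycle | $k$ | $\lceil k/2\rceil$ | 1 | $k$ |
| Bi-fan (two vertices pointing to the same two sinks) | 2 | 2 | 2 | none |

### 4.2 Local Statistics

A *local statistic* is a fixed nonzero finite combination $f=\sum_H c_Hf_H$ over non-isomorphic patterns. This class contains all sums of neighborhood functions.

**Proposition 1.** *Let $f(G)=\sum_v g(G,v)$, where $g$ depends only on the rooted isomorphism type of the subgraph induced by the nodes within a fixed undirected distance of $v$. On $\mathcal G_{n,b}$, the function $f-f(\emptyset)$ is zero or a local statistic.*

Examples include induced counts of connected patterns, entries of the degree histogram, and sums of local clustering coefficients.

## 5 Subgraph Counting

### 5.1 Subgraph's Multi-Round Algorithm

We may assume $r\le h$. Choose a smallest set $R$ in Definition 2. Give each tail outside $R$ a parent, namely an in-neighbor one step closer to $R$. Give each sink any in-neighbor as its parent. This defines a spanning forest with roots $R$, in which every tail has depth at most $r-1$. We call the other edges of $H$ *closing edges*.

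Let $\kappa=(e^\varepsilon+1)/(e^\varepsilon-1)$. Set $K_x=1$ for sinks. For tails, define from the leaves upward
$$B_x=d^{\,\mathrm{outdeg}_H(x)}\prod_{x'\text{ child of }x}K_{x'},\qquad K_x=\kappa B_x .$$

**Algorithm 1** SubMR

**Input:** Graph $G$, pattern $H$, parameters $r,d,\varepsilon$.
**Output:** Estimate $\hat f_H$ of $f_H(G)$.

1. For each node $v$, the collector draws a uniform role $\rho(v)\in V(H)$ and a uniform sign $z_g(v)$ for each closing edge $g$, all independently. Let $\sigma(v)$ be the product of $z_g(v)$ over the closing edges $g$ entering $\rho(v)$.
2. If $\rho(v)$ is a sink, the collector sets $y_v=\sigma(v)$.
3. If $x=\rho(u)$ is a tail of depth $j$, user $u$ acts in round $r-j$. She downloads the roles, signs and earlier replies of her community. With $v$ ranging over that community, she computes
$$w_u=\sigma(u)\prod_{x'\text{ child of }x}\Big(\sum_{v:\rho(v)=x'}a_{uv}y_v\Big)\prod_{g\text{ closing, leaving }x}\Big(\sum_v a_{uv}z_g(v)\Big).$$
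4. She clamps $w_u$ to $[-B_x,B_x]$. Using a private coin, she uploads $y_u=K_x$ with probability $(1+w_u/K_x)/2$, and $y_u=-K_x$ otherwise.
5. For each community $C$ and root $x$, let $Y_{C,x}=\sum_{u\in C:\rho(u)=x}y_u$. Return
$$\hat f_H=\frac{h^h}{|\mathrm{Aut}(H)|}\sum_C\prod_{x\in R}Y_{C,x}.$$

### 5.2 Guarantees

Write
$$\Lambda_r(H)=n\,b^{\gamma_r(H)-1}\varepsilon^{-2t(H)}.$$

**Theorem 1.** *SubMR provides $\varepsilon$-edge LDP on all inputs. It uses at most $r$ rounds. Each user uploads at most one bit and downloads $O(b)$ bits.*

**Theorem 2.** *SubMR is unbiased on $\mathcal G_{n,b}$. For $\varepsilon\le1$, its variance there is $O(\Lambda_r(H))$, with a constant polynomial in $d$.*

## 6 Lower Bound

### 6.1 Information about One Copy

Fix a graph $G$ and disjoint *pools* $V_x\subseteq[n]$, $x\in V(H)$. Each pool has size $N$, and $G$ has no edges between pool nodes. A *placement* is a map $\phi$ with $\phi(x)\in V_x$ for all $x$. For $F\subseteq E(H)$, let $\chi(F)=(-1)^{\ell-|F|}$. Define the following function of the full transcript:
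$$Z=\operatorname*{avg}_{\phi}\sum_{F\subseteq E(H)}\chi(F)\,\frac{P_{G+\phi(F)}(\pi)}{P_G(\pi)} . \tag{2}$$
The alternating sum removes everything that the transcript reveals about proper parts of $H$. What remains is the evidence for a whole copy at an unknown place.

**Theorem 3.** *Let $\varepsilon>0$, $1\le r\le\infty$ and $\alpha=e^{h\varepsilon}-1$. Every $r$-round $\varepsilon$-edge LDP protocol satisfies*
$$\mathbb E_G[Z^2]=O\big(\alpha^{2t}N^{-\gamma_r(H)}\big),$$
*with a constant that depends only on $H$.*

### 6.2 Optimal Error

**Theorem 4** (Main theorem). *Fix $d$ and a local statistic $f=\sum_Hc_Hf_H$. There is $b_0$ such that for all $b\ge b_0$, all multiples $n$ of $b$, all $1\le r\le\infty$ and all $0<\varepsilon\le1$, the optimal MSE for $f$ is*
$$\Theta\Big(\min\Big\{n^2,\ \max_{H:\,c_H\ne0}\Lambda_r(H)\Big\}\Big).$$
*Moreover, every protocol has squared error of at least this order with probability more than $1/3$ on some graph in $\mathcal G_{n,b}$.*

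The term $n^2$ is achieved by outputting zero. Thus, for fixed $\varepsilon$ and $\gamma=\gamma_r(H)\ge2$, error $o(n)$ is possible exactly when $b=o(n^{1/(\gamma-1)})$.

**Theorem 5.** *For fixed $d$, $b=n\ge h$ and $\varepsilon\le1$, the optimal unbiased variance for $f_H$ is $\Theta(n^{\gamma_r(H)}\varepsilon^{-2t})$. The lower bound holds already on the empty graph.*

## 7 Theoretical Analysis

### 7.1 Critical Privacy Budget

**Theorem 6.** *Fix $d$, $H$ and $r$. Let $b=n\to\infty$, and let $\varepsilon>0$ depend on $n$.*

1. *If $\gamma_r(H)=1$, MSE $o(n^2)$ is achievable if and only if $\varepsilon n^{1/(2t)}\to\infty$.*
2. *If $\gamma_r(H)=2$, it is achievable if and only if $\varepsilon\to\infty$.*
3. *If $\gamma_r(H)\ge3$, it is not achievable for $\varepsilon\le(\ln n)/(2ht)$, and it is achievable for $\varepsilon\ge3\ln n$.*

In the third case, the required budget is within a constant factor of one that reveals the whole graph.

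### 7.2 Undirected Graphs

In an undirected graph both endpoints hold each edge. Definition 1 still applies to each list, as in [8].

**Theorem 7.** *Let $H$ be a connected undirected pattern. For $f_H$ on undirected graphs of constant degree, Theorems 4 and 5 hold with $\Lambda_r(H)$ replaced by the minimum of $\Lambda_r(\vec H)$ over all orientations $\vec H$ of $H$.*

At constant degree and $b=n$, the error bounds of [4] are $\tilde O(\sqrt n\,\varepsilon^{-\ell})$ and $\Omega(\sqrt n/\varepsilon)$. Theorem 7 determines the power of $\varepsilon$ and removes the logarithms.

### 7.3 Unbounded In-Degrees

A user can truncate her own list, but she cannot limit how many users point to her. We therefore also consider all $n$-node graphs of out-degree at most $d$, with no communities. The largest value of $f_H$ is now $\Theta(n^s)$.

**Theorem 8.** *Fix $d$, $H$, $r$ and $\varepsilon\le1$. Suppose that every tail of $H$ lies in a source component and that $\gamma_r(H)=s$. Then an $r$-round $\varepsilon$-edge LDP protocol has MSE $O(n^{2s-1/(2t)})$ on all graphs of out-degree at most $d$. If either condition fails, the worst-case MSE of every such protocol is $\Omega(n^{2s})$.*

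We do not claim that the saving $1/(2t)$ is optimal.

### 7.4 Theoretical Comparison

Table 2: Comparison at Constant Degree, $b=n$ and $\varepsilon\le1$. The optimal MSE is the minimum of $n^2$ and the last column.

| Pattern | Rounds | Order stated in [8] | Optimal unbiased variance |
|---|---|---|---|
| Directed 3-cycle | 1 | $n^3/\varepsilon^6$ (TriOR) | $n^3/\varepsilon^6$ |
| Directed 3-cycle | 2 | $n^2/\varepsilon^6$ (TriMTR) | $n^2/\varepsilon^6$ |
| Directed 3-cycle | $\ge3$ | none | $n/\varepsilon^6$ |
| Undirected triangle | 1 | $n^3/\varepsilon^6$ (TriOR) | $n^2/\varepsilon^4$ |
| Undirected triangle | $\ge2$ | $n/\varepsilon^4$ (TriTR) | $n/\varepsilon^4$ |
| Undirected quadrangle | $\ge2$ | $n^2/\varepsilon^6$ (QuaTR) | $\min\{n^2/\varepsilon^4,\ n/\varepsilon^6\}$ |

For directed 3-cycles, the orders of TriOR and TriMTR are the best possible for unbiased estimation in one and two rounds. No two-round protocol, biased or not, matches TriTR on directed 3-cycles when users hold only their rows. The access to incoming edges in [8, Algorithm 13] is therefore necessary.

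## 8 Conclusion

On bounded-degree graphs, two integers determine the cost of counting a directed pattern. The root number gives the power of the community size, and the number of tails gives the power of $\varepsilon$. We have not determined the optimal dependence on a growing degree bound or the exact exponent in Theorem 8, and our lower bounds are proved only for pure privacy.

## References

[1] N. Alon, Y. Matias, M. Szegedy. The space complexity of approximating the frequency moments. STOC 1996.

[2] N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM* 42, 1995.

[3] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 1967.

[4] X. Chen, P. Peng. The power of interaction in locally edge-private subgraph counting. arXiv:2611.05038, 2026.

[5] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA* 113, 2018.

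[6] T. Eden, Q. Liu, S. Raskhodnikova, A. Smith. Triangle counting with local edge differential privacy. ICALP 2023.

[7] B. Efron, C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9, 1981.

[8] J. Guo, Y. Zhou, C. Li, G. Luo. Subgraph counting under edge local differential privacy based on noisy adjacency matrix. arXiv:2507.06508, 2025. Numbering refers to the version with this title.

[9] F. Hellweg, C. Sohler. Property testing in sparse directed graphs: strong connectivity and subgraph-freeness. ESA 2012.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

[11] Y. Hu, K. Wang, W. Dong. Acyclic graph pattern counting under local differential privacy. arXiv:2603.19671, 2026.

[12] J. Imola, T. Murakami, K. Chaudhuri. Locally differentially private analysis of graph statistics. USENIX Security 2021.

[13] J. Imola, T. Murakami, K. Chaudhuri. Communication-efficient triangle counting under local differential privacy. USENIX Security 2022.

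[14] D. Kane, K. Mehlhorn, T. Sauerwald, H. Sun. Counting arbitrary subgraphs in data streams. ICALP 2012.

[15] P. Peng, Y. Wang. An optimal separation between two property testing models for bounded degree directed graphs. arXiv:2305.13089, 2023.

[16] Z. Qin, T. Yu, Y. Yang, I. Khalil, X. Xiao, K. Ren. Generating synthetic decentralized social graphs with local differential privacy. CCS 2017.

[17] V. Suppakitpaisarn, D. Ponnoprat, N. Hirankarn, Q. Hillebrand. Counting graphlets of size k under local differential privacy. AISTATS 2025.

[18] Z. Wei, Q. Liu, Z. Zhang, S. Ji, Y. Gao. Privacy-preserving triangle counting in directed graphs. ICDE 2025.

## A Proof of Statements

### A.1 Proof of Proposition 1

Identify a graph with its edge set, and put $c(F)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}f(F')$. Möbius inversion gives $f(G)=\sum_{F\subseteq E(G)}c(F)$.

Suppose an edge of $F$ lies outside the neighborhood of $v$ in $F$. Toggling this edge in any $F'\subseteq F$ leaves the neighborhood of $v$ unchanged, so $v$ contributes zero to $c(F)$. Hence a nonempty $F$ with $c(F)\ne0$ lies within one neighborhood, and is weakly connected and of bounded size. For nonempty $F$, the value $c(F)$ depends only on the isomorphism type of $F$. ∎

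### A.2 Proof of Theorem 1

After clamping, $|w_u/K_x|\le1/\kappa$ for every list and every download. Each of the two possible replies therefore has probability in $[1/(1+e^\varepsilon),\,e^\varepsilon/(1+e^\varepsilon)]$. Each user replies at most once, so Definition 1 holds.

Users with child roles reply before users with parent roles, so $w_u$ can be computed. The download consists of $O(1)$ bits per node of the community. ∎

### A.3 Proof of Theorem 2

**Mean.** When out-degrees are at most $d$, the clamp is inactive. Fix a community and condition on the roles and signs. Sums belonging to different children of a vertex, or to different roots, depend on the coins of users with disjoint sets of roles. They are therefore independent. Induction from the leaves gives
$$\mathbb E\Big[\prod_{x\in R}Y_{C,x}\,\Big|\,\rho,z\Big]=\sum_\psi\ \prod_{g=(x,x')\text{ closing}}\Big(z_g(\psi(x'))\sum_v a_{\psi(x)v}\,z_g(v)\Big).$$
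Here $\psi:V(H)\to C$ ranges over the maps that respect roles and send forest edges to edges of $G$.

Averaging over the signs turns the factor of $g$ into $a_{\psi(x)\psi(x')}$. A map that respects roles is injective, so the result is the number of embeddings of $H$ that respect roles. Each embedding does so with probability $h^{-h}$. Thus $\hat f_H$ is unbiased.

**Variance.** Let $\gamma=|R|$. The summand $\mathbf 1[\rho(u)=x]\,y_u$ is bounded by $K_x$. It depends only on the roles, signs and coins of the nodes reachable from $u$ in at most $h$ steps. This set meets the corresponding set of at most $\mathrm{poly}(d)$ other nodes. So the summands split into $\mathrm{poly}(d)$ classes of independent variables. Hoeffding's inequality [10] and Minkowski's inequality give
$$\|Y_{C,x}-\mathbb EY_{C,x}\|_{2\gamma}=O(K_x\sqrt b).$$
For $\gamma=1$ this bounds the variance.

For $\gamma\ge2$, weak connectivity gives a closing edge $g$ with exactly one end in the tree of $x$. Negating all the signs $z_g$ negates $\mathbb E[Y_{C,x}\mid\rho,z]$, so $\mathbb EY_{C,x}=0$. Hölder's inequality then bounds the second moment of $\prod_xY_{C,x}$.

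In both cases the variance of the product is $O(b^\gamma\prod_{x\in R}K_x^2)$. Finally, $\prod_{x\in R}K_x=d^\ell\kappa^t$, we have $\kappa=O(1/\varepsilon)$, and the $n/b$ communities are independent. ∎

### A.4 Proof of Theorem 3

All expectations are under $P_G$. For a set $S$ of at most $h$ nodes outside $\mathbf a_u$, define
$$L_u^j(S)=\frac{q_u(\pi^j,\mathbf a_u\cup S)}{q_u(\pi^j,\mathbf a_u)},\qquad \Delta_u^j(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}L_u^j(S').$$
We omit $j$ for the full transcript. Under pure privacy all lists give the same support, and $|L_u^j(S)-1|\le\alpha$. For nonempty $S$, it follows that $|\Delta^j_u(S)|\le2^h\alpha$ and $\Delta_u^0(S)=0$.

Let $\Gamma(x)$ be the set of out-neighbors of $x$ in $H$. Each edge of $H$ changes only the list of its tail. By (1), the sum in (2) therefore factors:
$$Z=\operatorname*{avg}_\phi\prod_{x\in T}\Delta_{\phi(x)}\big(\phi(\Gamma(x))\big). \tag{3}$$

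**Case 1: $r<h$.** Let $D_x^j(\phi)=(\Delta^j_{\phi(x)}-\Delta^{j-1}_{\phi(x)})(\phi(\Gamma(x)))$. It is bounded in absolute value by $\beta=2^{h+1}\alpha$.

By (1), the replies in round $j$ are independent given $\pi^{j-1}$. Summing over the reply of $u$ shows that $\mathbb E[L_u^j(S)\mid\pi^{j-1}]=L_u^{j-1}(S)$. Hence, given $\pi^{j-1}$, the variable $D_x^j(\phi)$ has mean zero and depends only on the reply of user $\phi(x)$.

Expanding (3) gives
$$Z=\sum_{\lambda:T\to[r]}Z_\lambda,\qquad Z_\lambda=\operatorname*{avg}_\phi\prod_{x\in T}D_x^{\lambda(x)}(\phi).$$
There are at most $h^h$ terms, so it suffices to bound each one.

Fix $\lambda$. Call a tail $x$ *free* if every in-neighbor $x'$ of $x$ has $\lambda(x')\le\lambda(x)$. From a tail that is not free, we can step backwards to a tail with larger $\lambda$. After at most $r-1$ such steps we reach a free tail. By Definition 2, there are at least $\gamma_r(H)$ free tails.

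Let $T_j=\lambda^{-1}(j)$, and let $R_j$ be the set of free tails in $T_j$. Write $T_{\le j}$ and $R_{\le j}$ for the unions over rounds up to $j$. For a fixed choice of $\phi$ outside $R_{\le j}$, set
$$W_j=\operatorname*{avg}_{\phi|_{R_{\le j}}}\ \prod_{x\in T_{\le j}}D_x^{\lambda(x)}(\phi),\qquad W_0=1 .$$
We claim that, for every such choice,
$$\mathbb EW_j^2\le\beta^{2|T_{\le j}|}N^{-|R_{\le j}|}. \tag{4}$$

By the definition of free, no $x\in T_j$ has an out-neighbor in $R_{\le j-1}$. So the factors of round $j$ do not depend on $\phi|_{R_{\le j-1}}$, and
$$W_j=\operatorname*{avg}_{\phi|_{R_j}}\Big[W_{j-1}(\phi)\prod_{x\in T_j}D_x^j(\phi)\Big].$$
The variable $W_{j-1}(\phi)$ is determined by $\pi^{j-1}$.

Take two different choices of $\phi|_{R_j}$ and multiply their terms. Since the pools are disjoint, some user's round-$j$ reply enters exactly one factor of this product. The product thus has conditional mean zero, and only the diagonal terms survive. This gives
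$$\mathbb EW_j^2\le N^{-|R_j|}\beta^{2|T_j|}\max_\phi\mathbb EW_{j-1}(\phi)^2,$$
and (4) follows by induction.

Finally, $Z_\lambda$ is an average of variables $W_r$. By Jensen's inequality, $\mathbb EZ_\lambda^2\le\beta^{2t}N^{-\gamma_r(H)}$.

**Case 2: $r\ge h$.** Now $\gamma_r=s$, and we need a bound that does not depend on $r$.

For any set $U$ of distinct users, $\prod_{u\in U}L_u(S'_u)$ is a likelihood ratio and has mean one. Expanding the alternating sums gives
$$\mathbb E\prod_{u\in U}\Delta_u(S_u)=0 \tag{5}$$
whenever $U$ and the sets $S_u$ are nonempty.

Let $A_1,\dots,A_s$ be the source components. All their vertices are tails. By Jensen's inequality, we may fix $\phi$ outside their union. No edge enters an $A_i$ from outside, so the remaining average in (3) is a factor of size $O(\alpha^{t-\sum_i|A_i|})$ times $\prod_iX_i$, where
$$X_i=\operatorname*{avg}_{\phi|_{A_i}}\prod_{x\in A_i}\Delta_{\phi(x)}\big(\phi(\Gamma(x))\big).$$

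We bound $X_i$ by Hoeffding's averaging device [10]. Identify each pool with $\mathbb Z_N$, and group the maps $\phi|_{A_i}$ into orbits under a common cyclic shift. An orbit consists of $N$ maps with disjoint images. Its terms $\xi_1,\dots,\xi_N$ are bounded by $B=(2^h\alpha)^{|A_i|}$. By (5), every nonempty product of distinct $\xi_k$ has mean zero. As in [3], convexity gives, for real $\nu$,
$$\mathbb Ee^{\nu\sum_k\xi_k}\le\mathbb E\prod_k\Big(\cosh\nu B+\frac{\xi_k}{B}\sinh\nu B\Big)=\cosh^N(\nu B)\le e^{N\nu^2B^2/2}.$$
So each orbit average has $L^{2s}$ norm $O(B/\sqrt N)$, and hence so does $X_i$. Hölder's inequality yields $\mathbb EZ^2=O(\alpha^{2t}N^{-s})$. ∎

### A.5 Lemma 1

We now plant many copies. Take $m$ disjoint groups of pools, each pool of size $2N$, in a fixed background graph with no edges between pool nodes. Independently in each group, choose $k\le N$ placements uniformly, subject to having disjoint images. Call them *pieces*. At each piece $\phi$, independently add the edges $\phi(F)$, where $F\subseteq E(H)$ has law
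$$\mu_\theta(F)=2^{-\ell}\big(1+\theta\chi(F)\big),\qquad0\le\theta\le\tfrac12 .$$
Let $P^\theta$ be the law of the transcript. Let $\zeta$ be an upper bound on $\mathbb E_GZ^2$ over all $G$ and all pools of a common size at least $N$.

**Lemma 1.** $\mathrm{TV}(P^0,P^\theta)\le k\theta\sqrt{m\zeta}$.

*Proof.* Give piece $i$ of group $j$ its own parameter $\theta_{ji}\in[0,1/2]$. Let $P$ be the resulting law, and let $U_{ji}=(\partial P/\partial\theta_{ji})/P$.

Condition on the placements and edges of all other pieces, and let $G$ be the graph without this piece. Its placement is uniform on pools of size $2N-k+1\ge N$. The conditional law $Q$ of the transcript satisfies
$$Q\ge\mu_{\theta_{ji}}(\emptyset)P_G\ge2^{-\ell-1}P_G,\qquad \partial Q/\partial\theta_{ji}=2^{-\ell}ZP_G .$$
Therefore $\sum_\pi(\partial Q)^2/Q\le\zeta$. The map $(p,q)\mapsto p^2/q$ is jointly convex, so removing the conditioning gives $\mathbb E_PU_{ji}^2\le\zeta$.

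Let $U_j=\sum_iU_{ji}$. Then $\mathbb E_PU_j^2\le k^2\zeta$.

Users in different groups hold independent lists. By (1), $P$ is a product in which the parameters of different groups occur in different factors. For $j\ne j'$ it follows that
$$\mathbb E_P[U_{ji}U_{j'i'}]=\frac{\partial^2}{\partial\theta_{ji}\,\partial\theta_{j'i'}}\sum_\pi P(\pi)=0 .$$
Setting all parameters equal to $\theta$, we obtain
$$\sum_\pi\Big|\frac{dP^\theta}{d\theta}\Big|=\mathbb E\Big|\sum_jU_j\Big|\le k\sqrt{m\zeta}.$$
Integrating over $\theta$ proves the lemma. ∎

### A.6 Lemma 2

**Lemma 2.** *Let $f$ be a local statistic with $c_H\ne0$, and let $N=\lfloor b/(2h)\rfloor$ and $m=n/b$. There is $N_0$, depending only on $f$, with the following property. If $N\ge N_0$ and $\zeta\le1/N_0$, then on some graph in $\mathcal G_{n,b}$ the protocol has error $\Omega(\min\{n,\sqrt{m/\zeta}\})$ with probability more than $1/3$.*

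*Proof.* Use the empty background, with one group of pools in each community. Set
$$\tau=\tfrac1{10}\min\{N,(m\zeta)^{-1/2}\},\qquad k=\lceil2\tau\rceil\le N,\qquad\theta=\tau/k\le\tfrac12 .$$
All resulting graphs lie in $\mathcal G_{n,b}$. Lemma 1 gives $\mathrm{TV}(P^0,P^\theta)\le1/10$.

For any pattern $H'$, the sum $\sum_F\chi(F)f_{H'}(F)$ counts the copies of $H'$ in $H$ that use every edge of $H$. Hence
$$\sum_{F\subseteq E(H)}\chi(F)f(F)=c_H. \tag{6}$$
The pieces are disjoint, so $f(G)$ is a sum of $mk$ independent bounded terms. Its variance is $O(mk)$ under both priors. By (6), its two means differ by $\delta=2^{-\ell}|c_H|m\tau$.

We have $k\le3\max\{1,\tau\}$, $m\tau^2\ge N_0/100$ and $m\tau\ge\sqrt{m\tau^2}$. So $\delta^2/(mk)=\Omega(\sqrt{N_0})$. For large $N_0$, Chebyshev's inequality puts $f(G)$ within $\delta/4$ of its mean with probability at least $0.95$ under each prior.

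Suppose the error were below $\delta/4$ with probability at least $2/3$ on every graph. Choosing the mean nearer to the estimate would then identify the prior with probability more than $0.6$ in both cases. This forces total variation more than $0.2$, a contradiction. Since $\delta=\Theta(\min\{n,\sqrt{m/\zeta}\})$, the lemma follows. ∎

### A.7 Proof of Theorem 4

For the upper bound, run SubMR in parallel for every $H$ with $c_H\ne0$, splitting $\varepsilon$ equally, and apply Theorems 1 and 2. If $n^2$ is the smaller term, output zero instead, which suffices because $|f|=O(n)$.

For the lower bound, fix $H$ with $c_H\ne0$. Since $\alpha=O(\varepsilon)$, Theorem 3 allows $\zeta=C\varepsilon^{2t}N^{-\gamma_r(H)}\le C/N$ for a constant $C$. For large $b_0$, Lemma 2 applies, and $m/\zeta=\Theta(\Lambda_r(H))$. ∎

### A.8 Proof of Theorem 5

The upper bound is Theorem 2. For the lower bound, take $G$ empty and $N=\lfloor n/h\rfloor$. By (2), $\mathbb E_GZ=0$. If $\hat f$ is unbiased, then (2) and (6) give $\mathbb E_G[\hat fZ]=1$. By Cauchy–Schwarz, $\mathrm{Var}_G(\hat f)\ge1/\mathbb E_GZ^2$. Now apply Theorem 3. ∎

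### A.9 Proof of Theorem 6

Part 1 follows from Theorem 4, using budget $1$ whenever $\varepsilon>1$.

For Part 2, average $\lfloor\varepsilon\rfloor$ independent runs of SubMR with budget $1$ each. The MSE is $O(n^2/\varepsilon)$. Conversely, along any subsequence on which $\varepsilon$ is bounded, Theorem 3 allows $\zeta=O(n^{-2})$. Lemma 2 then gives error $\Omega(n)$.

For Part 3, $\varepsilon\le(\ln n)/(2ht)$ implies $\alpha^{2t}\le n$. Again $\zeta=O(n^{-2})$, and Lemma 2 applies. If $\varepsilon\ge3\ln n$, randomized response on every bit returns $G$ exactly with probability at least $1-1/n$. Counting in the returned graph and clamping to the possible range gives MSE $O(n)$. ∎

### A.10 Proof of Theorem 7

View an undirected graph as a symmetric directed graph. The embeddings of any orientation $\vec H$ are exactly the embeddings of $H$. SubMR for $\vec H$, rescaled by a constant, gives the upper bounds.

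For the lower bounds, define $Z$ by (2), adding each edge of $F$ to both lists. Let $\Gamma_F(x)$ be the set of neighbors of $x$ in $F$. We have $L_u(S)=\sum_{S'\subseteq S}\Delta_u(S')$ and $\Delta_u(\emptyset)=1$. Therefore
$$\frac{P_{G+\phi(F)}}{P_G}=\prod_xL_{\phi(x)}\big(\phi(\Gamma_F(x))\big)=\sum_J\prod_x\Delta_{\phi(x)}\big(\phi(\Gamma_J(x))\big).$$
Here $J$ ranges over the directed graphs on $V(H)$ whose underlying edges lie in $F$, and $\Gamma_J$ denotes out-neighbors in $J$.

The alternating sum over $F$ keeps exactly those $J$ that contain every edge of $H$ in one or both directions. Thus $Z=\sum_JZ_J$ over these $J$, where $Z_J$ is the quantity (3) for the pattern $J$. Each user's randomizer is defined and private on all lists, so Theorem 3 applies to every $Z_J$.

Each such $J$ contains an orientation of $H$ whose $t$ and $\gamma_r$ are no larger. To obtain it, keep the forest of Section 5.1 for $J$, and delete a non-forest direction from every doubled edge. Hence
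$$\mathbb E_GZ^2=O\Big(\max_{\vec H}\varepsilon^{2t(\vec H)}N^{-\gamma_r(\vec H)}\Big).$$
Sections A.5–A.8 use only such a bound, identity (6), and the independence of lists in different groups. These hold for undirected pieces, so the same proofs give the lower bounds. ∎

### A.11 Proof of Theorem 8

Once one vertex in each source component has been placed, an embedding can be completed in $O(1)$ ways. Hence $f_H=O(n^s)$. To attain this order, take $\Theta(n)$ disjoint copies of each source component and attach them all to one copy of the rest of $H$.

**A tail lies outside the source components.** In the graph just described, an edge leaving this tail lies in $\Omega(n^s)$ copies. Deleting it changes every transcript probability by a factor of at most $e^\varepsilon$. So the MSE is $\Omega(n^{2s})$ on one of the two graphs.

**All tails lie in source components, but $\gamma_r(H)>s$.** Then some source component $A$ has $|A|\ge2$ and $\gamma_r(H[A])\ge2$. Build a background from one node for each sink of $H$, $\Theta(n)$ copies of every other source component, and pools $V_x$, $x\in A$, of size $2N=\Theta(n)$. Give every copy or pool node the edges to sinks that its pattern vertex has.

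Plant $k=\lfloor cN\rfloor$ pieces of $H[A]$, with $\theta=0$ or $\theta=1/2$. For a small constant $c$, Theorem 3 and Lemma 1 bound the total variation by $1/10$.

Up to isomorphism, the graph depends only on the edge sets of the pieces, so we may fix the placements when computing $f_H$. Under $\mu_\theta$, the probability of containing a given proper subset of the edges does not depend on $\theta$. The probability of containing all edges is proportional to $1+\theta$. Raising $\theta$ to $1/2$ therefore makes no potential copy of $H$ less likely, and it raises the probability of $\Omega(n^s)$ copies by a constant. The two means of $f_H$ differ by $\Omega(n^s)$.

Every edge of $H$ leaves a vertex of a source component, so each edge of $G$ lies in $O(n^{s-1})$ copies. By the Efron–Stein inequality [7], $f_H$ has variance $O(n^{2s-1})$ under both priors. The testing argument of Lemma 2 gives error $\Omega(n^s)$.

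**Both conditions hold.** Each source component now contains one root and lies in that root's tree. Run SubMR with $b=n$ independently $M=\lceil n^{1/(2t)}\rceil$ times in parallel, each with budget $\varepsilon'=\varepsilon/M$, and average. The proof of unbiasedness used only the out-degree bound. It remains to show that one run has second moment $O(n^{2s})$.

Fix the roles. Let $A$ be a source component with root $x_0$ and root sum $Y$, and put $\bar Y=\mathbb E[Y\mid z]$. Then $|\bar Y|=O(n)$ and $|Y|=O(n\varepsilon'^{-|A|})$. We claim that
$$\mathbb E(Y-\bar Y)^2=O\big(n\,\varepsilon'^{-2|A|}\big). \tag{7}$$

Write $y_u=w_u+\eta_u$, where $\eta_u$ has mean zero over the coin of $u$. Expand $Y$ from the root downward. Each tail that is reached is either *opened*, by choosing $w$, or *cut*, by choosing $\eta$. This gives $Y=\sum_OY_O$, where $O\subseteq A$ is the set of opened tails and is closed under taking parents. We have $Y_A=\bar Y$.

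Fix $O\ne A$. A term of $Y_O$ is specified by images $\psi(x)$ of the root and of the children of opened tails, and by an out-neighbor $v_g$ of $\psi(x)$ for each closing edge $g$ leaving an opened tail $x$. There are $O(1)$ terms for each root image $u$. Each has size $O(\varepsilon'^{-|A|})$ and depends only on the signs and coins of nodes reachable from $u$ within $h$ steps.

Call $u$ and $u'$ *close* if one is reachable from the other within $2h$ steps. There are $O(n)$ close pairs. So (7) follows once we show that two terms $\psi,\psi'$ of $Y_O$, whose root images $u,u'$ are not close, have a product of mean zero.

Suppose first that $\psi(x)\ne\psi'(x)$ for some cut vertex $x$. This includes the case $O=\emptyset$. No cut vertex is a proper descendant of another, so the coin of $\psi(x)$ enters the product only through $\eta_{\psi(x)}$. The mean is zero.

Otherwise, the two terms have the same $\eta$ factors. These factors and the whole second term depend only on the set $D$ of nodes reachable from $u'$ within $h$ steps. Since $A$ is strongly connected, it contains a shortest path $x_j\to\dots\to x_0$ from $A\setminus O$ to the root, and $x_0,\dots,x_{j-1}\in O$.

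Call the edge $g=(x_{i+1},x_i)$ *realized* if $x_{i+1}\in O$ and either $g$ is a forest edge or $v_g=\psi(x_i)$. The edge leaving $x_j$ is not realized. Take the least $i$ whose edge $g$ is not realized. Then $g$ is a closing edge, because $O$ is closed under taking parents.

The realized edges give a walk of length $i$ in $G$ from $\psi(x_i)$ to $u$. As $u$ and $u'$ are not close, $\psi(x_i)\notin D$. The sign $z_g(\psi(x_i))$ therefore enters the product exactly once, through $\sigma(\psi(x_i))$. The mean is again zero, which proves (7).

Finally, replace the $s$ root sums by their conditional means one at a time. By (7) and the bounds on $|Y|$ and $|\bar Y|$, one run has second moment
$$O\big(n^{2s}+n^{2s-1}\varepsilon'^{-2t}\big)=O(n^{2s}).$$
Averaging $M$ independent unbiased runs gives MSE $O(n^{2s-1/(2t)})$. ∎
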